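\documentclass{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algcompatible}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}

\begin{document}

\title{On the Sharp Convergence Order of Zeroth Order Methods:\\ Saddle Points Are Cheaper than Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
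We determine how fast exact function values can locate a nondegenerate critical point of an analytic function on an $n$-dimensional Riemannian manifold. If the Hessian there has $p$ positive and $q$ negative eigenvalues, the best order of convergence per evaluation is $1+(2+o(1))\ln n/(p^2+q^2)$ as $n\to\infty$. The upper limit holds for all adaptive randomized methods. At a minimum, therefore, no Hessian estimator improves to leading order on entry-wise finite differences with reuse. At a saddle point we give a faster method, which skips about $pq$ Hessian entries and needs as few as half the evaluations. We also show that one exact Newton step on a convex-concave quadratic costs $(p^2+q^2)/2+O(n^{3/2})$ values, and that Brent's method for nonlinear systems is asymptotically optimal.
\end{abstract}

\section{Introduction}

A main reason to estimate a Hessian is to invert it and take a Newton step. For a black-box function of $n$ variables, measuring all entries takes about $n^2/2$ function values. As an alternative, \citet{wang2023} introduced random Hessian estimators over Riemannian manifolds that use $O(1)$ values per sample. He used them to estimate the inverse Hessian and, for possibly indefinite Hessians, the adjugate. His results control the bias of these estimators. They leave open how much of the Hessian really has to be measured, and how fast the resulting methods can converge.

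We answer both questions for exact function values. Informally, a method has \emph{order $\rho$ per evaluation} if the number of correct digits after $k$ evaluations grows like $\rho^k$. Consider a nondegenerate critical point whose Hessian has signature $(p,q)$, where $p+q=n$, and put
\begin{align}
 D:=\binom{n+1}{2}-pq=\binom{p+1}{2}+\binom{q+1}{2}. \label{eq:D}
\end{align}
The best possible order $\rho^*$ satisfies
\begin{align}
 \ln\rho^*=\frac{\ln n+O(\ln\ln n)}{D},
 \qquad\text{and hence}\qquad
 \rho^*=1+\frac{(2+o(1))\ln n}{p^2+q^2}. \label{eq:main}
\end{align}
The Riemannian metric does not enter this formula, but the Morse index does.

This result goes beyond earlier work in two ways:
\begin{enumerate}
 \item It limits every method, whatever its estimator, memory or randomization. To our knowledge, it is the first such bound with the correct dependence on the dimension. At a minimum it shows that entry-wise estimation, with each estimate reused for about $n/\ln n$ steps, is optimal including the leading constant.
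 \item It shows that estimating the whole Hessian is wasteful at a saddle point. To leading order, a min-max problem on $\R^p\times\R^q$ costs as much as estimating only the two diagonal blocks of its Hessian. For $p=q$, this halves the number of evaluations.
\end{enumerate}

We also study a single Newton step. The saddle point of a strongly convex-concave quadratic can be computed exactly from $D+O(n^{3/2})$ values, and at least $D+n+1$ values are needed. For convex quadratics the lower bound is $\binom{n+2}{2}$, which is exactly the cost of full interpolation.

\subsection*{Related Works}

Derivative-free methods are surveyed by \citet{conn2009} and \citet{larson2019}. Random Hessian estimators were analyzed by \citet{balasubramanian2022}, \citet{li2020}, \citet{wang2023} and \citet{feng2022}. \citet{wang2024} recover a low-rank Hessian from few values. Our Hessians have full rank and no special structure.

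Optimal orders of iteration are a classical subject, best understood for one scalar equation \citep{bww1973,kung1974,traub1980}. Reusing a Jacobian for several steps goes back at least to \citet{shamanskii1967}; see \citet{doikov2023} and \citet{grapiglia2023} for modern versions. For systems of equations, \citet{brown1969} and \citet{brent1973} observed that interleaving elimination with differencing saves half of the Jacobian. \citet{rabin1972} studied the corresponding query problem for linear systems. Our method carries the idea of Brown and Brent over to symmetric indefinite matrices, where the saving comes on top of the saving from symmetry. The matrix shape it produces is a block antitriangular form, as in \citet{mastronardi2013}.

Recently, \citet{dorn2026} proved lower bounds for convex and convex-concave problems with exact function values, and \citet{derezinski2026} proved lower bounds for linear systems with matrix-vector products. Those works concern global complexity, while we study the local superlinear order.

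Our proof borrows three tools. The bound on spaces of nilpotent matrices is a known variant of a theorem of \citet{gerstenhaber1958}; see \citet{mathes1991} and \citet{pazzis2019}. We also use a version of a lemma of \citet{colombini1983}, and the Gaussian rotation argument of Maurey and Pisier \citep{pisier1986}. We prove the forms that we need.

\section{Preliminaries and Conventions}

The following setting is used in all sections.

\begin{itemize}
 \item \textbf{(A0, Nondegeneracy Assumption)} $\M$ is an analytic Riemannian manifold of dimension $n\ge2$. The function $f_0:\M\to\R$ is analytic and has a critical point $o$ at which $\Hess f_0$ has signature $(p,q)$, with $p+q=n$. Changing the sign of $f_0$, we may assume $q\le p$. We write $N=\binom{n+1}{2}$. Note that $D=N-pq\ge n^2/4$.

 \item Fix an analytic map $\phi:\M\to Q:=[-\frac12,\frac12]^n$ with $\phi(o)=0$ that is a chart near $o$. To obtain one, embed $\M$ analytically in a Euclidean space \citep{grauert1958}, project onto the tangent space at $o$, and apply $\frac1\pi\arctan$ to each coordinate. Near $o$ we identify points with their coordinates. The symbols $\nabla$ and $\nabla^2$ denote coordinate derivatives.

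 \item Fix a small closed coordinate ball around $o$. A \emph{neighborhood of $f_0$} refers to the $C^3$ norm on this ball. Each $f$ in a small neighborhood has exactly one critical point $x^*$ in the ball. We write $H=\nabla^2f(x^*)$. Since $x^*$ is critical, $H$ represents the Riemannian Hessian. We view $H$ both as a matrix and as a bilinear form.

 \item \textbf{(A1, Exact Values)} A \emph{method} evaluates $f$ at points of $\M$, one at a time, and reports a point $\wh x_k$ after $k$ evaluations. All its choices are Borel functions of the earlier answers and a random seed. It may depend on $f_0$.

 \item \textbf{(Definition of Order)} The \emph{order} of a run is
 \begin{align}
  \limsup_{k\to\infty}\Big(\max\Big\{1,\ \ln\frac{1}{\dist(\wh x_k,x^*)}\Big\}\Big)^{1/k}. \label{eq:order}
 \end{align}
 Let $\rho^*$ be the supremum of all $\rho$ such that some method has order at least $\rho$, with positive probability, on every analytic $f$ in some neighborhood of $f_0$.

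 \item Let $R$ be a bounded linear map from a Hilbert space $Z$ to a Euclidean space. The image of the unit ball is an ellipsoid $\cC$ whose semi-axes are the eigenvalues of $(RR^*)^{1/2}$. We write $\det\cC$ for their product. Restricting $R$ to $z^\perp$, for a unit vector $z$, subtracts $(Rz)(Rz)^\top$ from $RR^*$. This has two consequences. \textbf{(E1)} The new semi-axes interlace the old ones. \textbf{(E2)} If $R$ is onto, then $\det\cC$ is multiplied by the length of the projection of $z$ onto $\ker R$.

 \item \emph{Note.} In evaluation counts and bounds on orders, the constants in $O(\cdot)$ are absolute. In estimates where $\delta\to0$ or $k\to\infty$, the dimension is fixed and constants may depend on it.
\end{itemize}

\section{Zeroth Order Hessian Inversion by Isotropic Elimination}
\label{sec:alg}

Suppose that we know a splitting $\R^n=X\oplus Y$ such that, for some $\mu>0$,
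\begin{align}
 H(x,x)\ge\mu|x|^2\quad(x\in X),\qquad H(y,y)\le-\mu|y|^2\quad(y\in Y). \label{eq:split}
\end{align}
In a strongly convex-concave problem the splitting is given. In general, one initial Hessian estimate near $x^*$ provides it. After a linear change of coordinates we may assume $X\perp Y$. In this section $f$ only needs to be $C^3$ on a ball around $x^*$. The local constants depend on $n$, $\mu$, the radius of that ball and the $C^3$ norm of $f$.

To \emph{measure} the Hessian on a product of two subspaces, we pick orthonormal bases, compute
\begin{align}
 \wh H(u,v)=\frac{f(z+\delta u+\delta v)-f(z+\delta u)-f(z+\delta v)+f(z)}{\delta^2} \label{eq:diff}
\end{align}
on basis vectors, and extend bilinearly. For subspaces of dimensions $a$ and $b$, this uses at most $(a+1)(b+1)$ values. On a single subspace of dimension $a$, it uses $\binom{a+2}{2}$ values and gives a symmetric form. If $|z-x^*|\le\delta$, the result is within $O(\delta)$ of the restriction of $H$.

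The saving comes from isotropic directions. Let $f$ be quadratic and $H(u,u)=0$. The equation $\partial_uf=0$ defines a hyperplane that contains $x^*$, and on this hyperplane $f$ is constant along $u$. Thus one row of the Hessian eliminates two variables. Algorithm~\ref{alg:factor} does this in blocks, so that the changes of basis cost few extra values.

\begin{algorithm}[ht]
\caption{Isotropic-Elimination (\texttt{IE})}
\label{alg:factor}
\begin{algorithmic}[1]
 \STATE \textbf{Input:} point $z$; step size $\delta$; splitting $(X,Y)$.
 \STATE Set $X_1=X$, $Y_1=Y$, $s=\lceil\sqrt n\,\rceil$ and $t=\lceil q/s\rceil$. Write $Z_j=X_j\oplus Y_j$.
 \FOR{$j=1,\dots,t$}
 \STATE Choose subspaces $X_j'\subseteq X_j$ and $Y_j'\subseteq Y_j$ of dimension $s_j=\min\{s,\dim Y_j\}$.
 \STATE Measure the Hessian on $X_j'\oplus Y_j'$. In this space, find an $s_j$-dimensional subspace $U_j$ on which the measured form vanishes.
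 \STATE Measure the Hessian on $U_j\times Z_j$, and call the result $\wh H_j$.
 \STATE Set $X_{j+1}=\{x\in X_j:\wh H_j(U_j,x)=0\}$ and $Y_{j+1}=\{y\in Y_j:\wh H_j(U_j,y)=0\}$.
 \ENDFOR
 \STATE Measure the Hessian on $X_{t+1}$.
 \STATE \textbf{Output:} the measured forms and the blocks
 \[ (B_1,\dots,B_{2t+1})=(X_1',\dots,X_t',\,X_{t+1},\,U_t,\dots,U_1). \]
\end{algorithmic}
\end{algorithm}

Write $B_i^\dagger=B_{2t+2-i}$ for the blocks in reverse order. For each $i$, the algorithm has measured a form $P_i$ on $B_i^\dagger\times B_i$. It is the restriction of some $\wh H_j$ to $U_j\times X_j'$, the transpose of such a restriction, or the form on $X_{t+1}$.

\begin{lemma}
\label{lem:factor}
Let $\delta$ be sufficiently small and $|z-x^*|\le\delta$. Then Algorithm~\ref{alg:factor} is well defined and uses at most $D+O(n^{3/2})$ values. Moreover:
\begin{enumerate}
 \item[(a)] $\R^n=B_1\oplus\dots\oplus B_{2t+1}$, and the associated projections have norm $O(1)$;
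 \item[(b)] $P_i$ is within $O(\delta)$ of $H$ on $B_i^\dagger\times B_i$, and its inverse has norm $O(1)$;
 \item[(c)] for $l>i$, the restriction of $H$ to $B_i^\dagger\times B_l$ has norm $O(\delta)$.
\end{enumerate}
If $f$ is quadratic, all this holds for every $z$ and every $\delta>0$, with $0$ in place of $O(\delta)$.
\end{lemma}

\begin{proof}
By (\ref{eq:split}), the measured form on $X_j'\oplus Y_j'$ is positive definite on $X_j'$ and negative definite on $Y_j'$. So it has a diagonalizing basis $a_1,\dots,a_{s_j},b_1,\dots,b_{s_j}$ with values $+1$ on the $a_i$ and $-1$ on the $b_i$. The vectors $a_i+b_i$ span a valid $U_j$.

Let $u=x+y\in U_j$ be a unit vector, with $x\in X_j'$ and $y\in Y_j'$. Then
\begin{align*}
 H(u,x)-H(u,y)&=H(x,x)-H(y,y)\ge\mu,\\
 H(u,x)+H(u,y)&=H(u,u)=O(\delta).
\end{align*}
For small $\delta$ it follows that $\wh H_j(u,x)\ge\mu/4$ and $\wh H_j(u,y)\le-\mu/4$. Since $|x|,|y|\le1$, the restrictions of $\wh H_j$ to $U_j\times X_j'$ and to $U_j\times Y_j'$ have all singular values at least $\mu/4$. Together with (\ref{eq:split}) on $X_{t+1}$, this proves (b). It also shows that
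\[
 X_j=X_j'\oplus X_{j+1},\qquad Y_j=Y_j'\oplus Y_{j+1},
\]
with bounded projections. Further, $\wh H_j(u,y)\le-\mu/4$ bounds $|y|$ from below. Hence $X_j'\oplus Y_j'=X_j'\oplus U_j$ with bounded projections. We obtain $Z_j=X_j'\oplus U_j\oplus Z_{j+1}$ and $Y_{t+1}=0$, which gives (a).

By construction, $H$ is $O(\delta)$ on $U_j\times U_j$ and on $U_j\times Z_{j+1}$. If $l>i$, then one of $B_i^\dagger,B_l$ is some $U_j$, and the other equals $U_j$ or lies in $Z_{j+1}$. This proves (c). For a quadratic, (\ref{eq:diff}) is exact, so all error terms vanish.

It remains to count. Put $n_j=\dim Z_j$, so that $n_{j+1}=n_j-2s_j$ and $n_{t+1}=p-q$. Stage $j$ uses at most $s_jn_j+O(n)=\frac14(n_j^2-n_{j+1}^2)+O(n)$ values. There are $O(\sqrt n)$ stages. Including the last measurement, the total is at most
\[
 \frac{n^2-(p-q)^2}{4}+\frac{(p-q)^2}{2}+O(n^{3/2})=\frac{p^2+q^2}{2}+O(n^{3/2}). \qedhere
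\]
\end{proof}

The blocks $B_i^\dagger\times B_l$ with $l<i$ are mostly unmeasured. We can do without them by taking each directional derivative at the most recent point. A \emph{sweep} with step size $\tau$ does the following for $i=1,\dots,2t+1$:
\begin{enumerate}
 \item Form the linear functional $g_i$ on $B_i^\dagger$ with $g_i(u)=\frac{f(z+\tau u)-f(z-\tau u)}{2\tau}$ on an orthonormal basis.
 \item Solve $P_i(\cdot,w)=-g_i$ for $w\in B_i$, and replace $z$ by $z+w$.
\end{enumerate}
A sweep uses $2n$ values.

\begin{lemma}
\label{lem:sweep}
In the setting of Lemma~\ref{lem:factor}, there is a constant $C\ge1$ with the following property. If $\tau\le\epsilon\le\delta$ and a sweep starts within $\epsilon$ of $x^*$, then it ends within $C\delta\epsilon$ of $x^*$. If $f$ is quadratic, every sweep ends at $x^*$.
\end{lemma}

\begin{proof}
Write the current error as $e=z-x^*=\sum_le_l$ with $e_l\in B_l$. Initially every $e_l$ is $O(\epsilon)$, by (a). Step $i$ changes only $e_i$. Suppose that $e_1,\dots,e_{i-1}$ are already $O(\delta\epsilon)$. Taylor expansion, (b) and (c) give
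\[
 g_i=H(\cdot,e)+O(\epsilon^2)=P_i(\cdot,e_i)+O(\delta\epsilon)\quad\text{on }B_i^\dagger .
\]
So $w=-e_i+O(\delta\epsilon)$, and the new $e_i$ is $O(\delta\epsilon)$. The claim follows by induction. For a quadratic all error terms vanish.
\end{proof}

\begin{algorithm}[ht]
\caption{Isotropic-Newton (\texttt{IN})}
\label{alg:newton}
\begin{algorithmic}[1]
 \STATE \textbf{Input:} point $z$; step size $\delta$; splitting $(X,Y)$. Set $m=\lceil n/\ln n\rceil$.
 \STATE Run $\texttt{IE}(z,\delta,X,Y)$.
 \STATE Update $z$ by $m$ sweeps with step size $\delta^{m+1}$.
 \STATE Report $z$, replace $\delta$ by $\delta^m$, and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
There is $\bar\delta>0$ such that, if initially $|z-x^*|\le\delta\le\bar\delta$, then Algorithm~\ref{alg:newton} has order at least
\[
 \exp\Big(\frac{\ln n-\ln\ln n-O(1)}{D}\Big).
\]
This remains true with $\liminf$ in place of $\limsup$ in (\ref{eq:order}).
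\end{theorem}

\begin{proof}
Take $\bar\delta<C^{-m}$ small enough for Lemma~\ref{lem:factor}. By Lemma~\ref{lem:sweep}, the error after $i\le m$ sweeps is at most $(C\delta)^i\delta$. After $m$ sweeps it is at most $\delta^m$, so the hypothesis holds again for the next cycle. After $j$ cycles the error is at most $\bar\delta^{\,m^j}$. Each cycle uses at most
\[
 T=D+O(n^{3/2})+2nm=D\big(1+O(1/\ln n)\big)
\]
values. Thus the order is at least $m^{1/T}$.
\end{proof}

\section{The Sharp Order of Convergence}
\label{sec:lower}

We now bound the order of every method. We allow a stronger oracle: one \emph{query} returns any chosen linear combination of at most four function values, and $k$ counts queries. A whole four-point Hessian sample then costs only one query.

The proof has three parts. First, most Hessian directions are known only roughly at any time, and each query can refresh just one of them. Second, uncertainty about the Hessian passes on to the gradient. Third, if substantially more than $pq$ Hessian directions are stale, this uncertainty spreads too fast to be removed cheaply.

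\subsection{A Random Analytic Function}

For a real power series $g=\sum_\alpha g_\alpha x^\alpha$ in $n$ variables, define
\[
 \|g\|^2=\sum_\alpha g_\alpha^2,\qquad \|g\|_*^2=\sum_\alpha(3/4)^{2|\alpha|}g_\alpha^2 .
\]
Let $\cH\subset\cH_*$ be the corresponding Hilbert spaces. The norm $\|\cdot\|_*$ dominates a constant multiple of each $C^r(Q)$ norm. Multiplication by a coordinate is an isometry of $\cH$ into itself.

Let $\xi=\sum_\alpha\xi_\alpha x^\alpha$ have independent standard Gaussian coefficients. This is a centered Gaussian vector in $\cH_*$. So $\|\xi\|_*$ has finite moments, and every ball around $0$ has positive probability. We run the method on
\[
 f=f_0+\xi\circ\phi .
\]
Since $f_0$ is fixed, a query reveals a linear combination of at most four values of $\xi$ in $Q$. From now on, query points and reported points are replaced by their images under $\phi$.

Choose $\eta>0$ small. By the implicit function theorem, the critical point $x^*=x^*(\xi)$ is a smooth function on $\{\|\xi\|_*<3\eta\}$, with bounded derivatives of each order. On this set $H$ has signature $(p,q)$. The derivative of $x^*$ in direction $g$ is
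\begin{align}
 -H^{-1}\nabla g(x^*). \label{eq:ift}
\end{align}
Let $\Omega$ be the event $\|\xi\|_*\le\eta$.

Fix the seed of the method. Let $\cF_k$ be generated by the first $k$ answers, and let $\Lambda_k\subseteq\cH$ be the common kernel of the first $k$ queries. Given the past, each query is a fixed linear functional. Induction on $k$ therefore gives the usual Gaussian conditioning formula
\begin{align}
 \xi=\bar\xi_k+\zeta. \label{eq:cond}
\end{align}
Here $\bar\xi_k$ is $\cF_k$-measurable. Given $\cF_k$, the series $\zeta$ has independent standard Gaussian coefficients in an orthonormal basis of $\Lambda_k$. Adding an independent standard Gaussian vector of $\Lambda_k^\perp$ to $\zeta$ recovers the law of $\xi$. By Jensen's inequality, the conditional moments of $\|\zeta\|_*$ of order at least one are thus bounded by the moments of $\|\xi\|_*$.

On $\Omega$, we describe the remaining uncertainty by two decreasing sequences of ellipsoids:
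\begin{align*}
 \cG_k&=\{\nabla g(x^*):g\in\Lambda_k,\ \|g\|\le1\},\\
 \cE_k&=\{\nabla^2g(x^*):g\in\Lambda_k,\ \|g\|\le1,\ \nabla g(x^*)=0\}.
\end{align*}
The first lies in $\R^n$, and the second in the $N$-dimensional space of symmetric matrices. Let $\varepsilon_k\le1$ be the least sup-norm distance from $x^*$ to a point used in query $k$, and put
\[
 L_k=4\sum_{j=1}^k\ln\frac{2}{\varepsilon_j}\ \ge\ k .
\]

\begin{lemma}
\label{lem:volume}
On $\Omega$ there is $c>0$, independent of $k$, such that $\det\cG_k\ge ce^{-L_k}$ and $\det\cE_k\ge ce^{-L_k}$.
\end{lemma}

\begin{proof}
We may assume $L_k<\infty$. Let $r\in\{1,2\}$ and $Rg=\nabla^rg(x^*)$. Start with the space $Z$ of all $g\in\cH$ whose derivatives of order less than $r$ vanish at $x^*$. The map $R$ is onto, because $\cH$ contains the polynomials. Now impose $g(y)=0$ for each point $y$ used in the first $k$ queries, one point at a time. At every stage $Z$ is closed under multiplication by polynomials.

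If all of $Z$ vanishes at $y$, nothing changes. Otherwise there is a unit vector $z\in Z$ with $z(y)\neq0$ and $g(y)=z(y)\langle g,z\rangle$ for all $g\in Z$. The new space is $z^\perp$. Choose $i$ with $|y_i-x_i^*|=|y-x^*|_\infty$, and let $g=(x_i-x_i^*)z\in Z$. Then
\[
 Rg=0,\qquad \|g\|\le2,\qquad |\langle g,z\rangle|=|y-x^*|_\infty .
\]
By (E2), the determinant of the image of the unit ball is multiplied by at least $|y-x^*|_\infty/2$. The product of these factors is at least $e^{-L_k}$. The final ellipsoid is contained in $\cG_k$ when $r=1$, and in $\cE_k$ when $r=2$.
\end{proof}

\subsection{How Uncertainty Propagates}

A smooth curve is rarely much smaller than its own derivative. The next lemma makes this precise, and is proved in Appendix~\ref{app}. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

\begin{lemma}
\label{lem:curve}
Let $0<\gamma<1$ and let $r>1/\gamma$ be an integer. Every $C^{r+1}$ curve $\Psi$ from $[0,1]$ to a Hilbert space satisfies
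\[
 \int_0^1\frac{\|\Psi'(\theta)\|}{\|\Psi(\theta)\|^{1-\gamma}}\,d\theta\le C_{r,\gamma}\|\Psi\|_{C^{r+1}}^\gamma .
\]
\end{lemma}

\begin{lemma}
\label{lem:generic}
For each $k$, let $\psi_k$ be an $\cF_k$-measurable smooth map from $Q$ to a separable Hilbert space. Assume that each $C^r$ norm of $\psi_k$ has a deterministic bound independent of $k$. For $0<\gamma<1$, define
\[
 J_k=\sup_{v\in\cG_k}\frac{\|\psi_k'(x^*)H^{-1}v\|}{\|\psi_k(x^*)\|^{1-\gamma}}.
\]
Almost surely on $\Omega$, every $J_k$ is finite, and $J_k\le k^2$ for all large $k$.
\end{lemma}

\begin{proof}
Multiply $x^*(\cdot)$ by a smooth cutoff function of $\|\xi\|_*^2$. This gives a map $\tilde x:\cH_*\to Q$ that has bounded derivatives of each order and agrees with $x^*(\cdot)$ on $\{\|\xi\|_*<2\eta\}$.

In (\ref{eq:cond}), let $\tilde\zeta$ be a conditionally independent copy of $\zeta$. Put
\[
 \xi_\theta=\bar\xi_k+\zeta\cos\theta+\tilde\zeta\sin\theta,\qquad \Psi(\theta)=\psi_k(\tilde x(\xi_\theta)).
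\]
Given $\cF_k$, the law of $(\xi_\theta,\partial_\theta\xi_\theta)$ does not depend on $\theta$. The chain rule gives $\|\Psi\|_{C^{r+1}}\le C(1+\|\zeta\|_*+\|\tilde\zeta\|_*)^{r+1}$. Taking expectations in Lemma~\ref{lem:curve}, we get
\[
 \E\,\frac{\|\Psi'(0)\|}{\|\Psi(0)\|^{1-\gamma}}\le C',
\]
with $C'$ independent of $k$.

On $\Omega$, (\ref{eq:ift}) gives $\Psi'(0)=-\psi_k'(x^*)H^{-1}\nabla\tilde\zeta(x^*)$. Fix $\xi$ and a unit vector $g\in\Lambda_k$. Conditioning on the coefficient of $g$ in $\tilde\zeta$ and using Jensen's inequality, we obtain
\[
 \E\big[\|\Psi'(0)\|\,\big|\,\xi\big]\ge\sqrt{2/\pi}\;\|\psi_k'(x^*)H^{-1}\nabla g(x^*)\| .
\]
Hence $\E[\mathbf 1_\Omega J_k]\le2C'$. Markov's inequality and the Borel--Cantelli lemma finish the proof.
\end{proof}

Let $\sigma_k$ be the longest semi-axis of $\cG_k$.

\begin{proposition}
\label{prop:generic}
Almost surely on $\Omega$, every $L_k$ is finite, and the following hold as $k\to\infty$.
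\begin{enumerate}
 \item[(a)] If $y$ is $\wh x_k$ or a point used in query $k+1$, then
 \[ \ln\frac1{|y-x^*|}\le\ln\frac1{\sigma_k}+o(L_k)\le(1+o(1))L_k. \]
 In particular, $L_{k+1}=O(L_k)$.
 \item[(b)] $EH^{-1}\cG_k\subseteq e^{o(L_k)}\cG_k$, uniformly over $E\in\cE_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:generic} for all rational $\gamma\in(0,1)$ at once.

(a) The point $y$ is $\cF_k$-measurable, so we may take $\psi_k(x)=x-y$. This gives
\[
 \sigma_k/\|H\|\le J_k\,|y-x^*|^{1-\gamma}.
\]
By Lemma~\ref{lem:volume}, $\sigma_k^n\ge ce^{-L_k}$. So $L_k<\infty$ implies $y\ne x^*$, and hence $L_{k+1}<\infty$. To get the bound, take logarithms, use $\ln k=o(L_k)$, and let $\gamma\to0$.

(b) Let $t_i(x)\in\Lambda_k$ represent the functional $g\mapsto\partial_ig(x)$ on $\Lambda_k$. It is the orthogonal projection of a fixed smooth $\cH$-valued function of $x\in Q$. Thus Lemma~\ref{lem:generic} applies to the exterior product
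\[
 \psi_k(x)=t_1(x)\wedge\dots\wedge t_n(x).
\]
Let $\Gamma$ be the Gram matrix of the $t_i(x^*)$. Then $\cG_k=\{v:|\Gamma^{-1/2}v|\le1\}$ and $\|\psi_k(x^*)\|=\det\cG_k$. Put $u_i(x)=\sum_l(\Gamma^{-1/2})_{il}\,t_l(x)$. These vectors are orthonormal at $x^*$, and $u_1\wedge\dots\wedge u_n=\psi_k/\det\cG_k$.

Let $g\in\Lambda_k$ be a unit vector with $\nabla g(x^*)=0$, and let $E=\nabla^2g(x^*)$. Then $g$ is orthogonal to every $u_i(x^*)$. Define $\omega_i$ by replacing the $i$-th factor of $u_1(x^*)\wedge\dots\wedge u_n(x^*)$ with $g$. The $\omega_i$ are orthonormal. For $w\in\R^n$, the product rule gives, at $x^*$,
\[
 \langle\partial_w(u_1\wedge\dots\wedge u_n),\omega_i\rangle=\langle\partial_wu_i,g\rangle=(\Gamma^{-1/2}Ew)_i .
\]
Take $w\in H^{-1}\cG_k$. For large $k$, Bessel's inequality and Lemma~\ref{lem:volume} yield
\[
 |\Gamma^{-1/2}Ew|\le\frac{\|\psi_k'(x^*)w\|}{\det\cG_k}\le k^2(\det\cG_k)^{-\gamma}\le k^2c^{-\gamma}e^{\gamma L_k}.
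\]
Since $\gamma$ is arbitrary, (b) follows.
\end{proof}

\subsection{Spaces of Unknown Hessians}

The signature enters the lower bound only through the following lemma.

\begin{lemma}
\label{lem:nil}
Let $H$ have signature $(p,q)$. Let $S$ be a linear space of symmetric matrices such that $EH^{-1}$ is nilpotent for all $E\in S$. Then $\dim S\le pq$.
\end{lemma}

\begin{proof}
A simultaneous congruence of $H$ and $E$ conjugates $EH^{-1}$. So we may assume $H=\mathrm{diag}(I_p,-I_q)$. If $E\in S$ is block diagonal, then $0=\mathrm{tr}\big((EH^{-1})^2\big)=\mathrm{tr}(E^2)$, and so $E=0$. The block diagonal symmetric matrices form a space of dimension $D$. Hence $\dim S\le N-D=pq$.
\end{proof}

Let $\cA'$ be a linear space of $n\times n$ matrices, and let $b\ge1$ be an integer. Suppose that $U'\subset U$ are subspaces invariant under $\cA'$. We call the quotient $U/U'$ \emph{$b$-expanding} if its dimension $d$ is at least $2b$ and
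\[
 \dim(W+\cA'W)\ge\lfloor d/2\rfloor+b\quad\text{for every subspace }W\subseteq U/U'\text{ of dimension }\lfloor d/2\rfloor .
\]
Here $\cA'W$ is the span of all $Aw$ with $A\in\cA'$ and $w\in W$.

\begin{lemma}
\label{lem:expand}
Let $S$ be a linear space of symmetric matrices with
\[
 \dim S>pq+bn(\lceil\log_2n\rceil+2).
\]
Then some subspace $\cA'\subseteq SH^{-1}$ has a $b$-expanding quotient.
\end{lemma}

\begin{proof}
Suppose not. We maintain a space $\cA'$ and a chain of $\cA'$-invariant subspaces, starting with $SH^{-1}$ and $0\subset\R^n$.

In one round, consider each successive quotient of the chain that has dimension $d\ge2b$. It contains a subspace $W$ of dimension $\lfloor d/2\rfloor$ such that $(W+\cA'W)/W$ has dimension less than $b$. The requirement $AW\subseteq W$ therefore imposes at most $bd$ linear conditions on $A\in\cA'$. Impose these conditions and insert the preimage of $W$ into the chain. One round lowers $\dim\cA'$ by at most $bn$.

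After $\lceil\log_2n\rceil$ rounds, every successive quotient has dimension less than $2b$. Now require $A$ to act as zero on each of them. This takes at most $2bn$ further conditions. The remaining space consists of nilpotent matrices and has dimension greater than $pq$. This contradicts Lemma~\ref{lem:nil}.
\end{proof}

\subsection{The Order Bound}

We now bound the progress made during slightly fewer than $D$ consecutive queries.

\begin{proposition}
\label{prop:window}
Let $b,\ell\ge1$ be integers such that $K:=D-\ell-bn(\lceil\log_2n\rceil+2)-1$ is positive. Almost surely on $\Omega$,
\[
 \limsup_{k\to\infty}\frac{L_{k+K}}{L_k}\le\Theta:=1+4K\Big(\frac1b+\frac{\lceil K/b\rceil}{\ell}\Big).
\]
\end{proposition}

\begin{proof}
Fix an outcome for which Proposition~\ref{prop:generic} holds. Let $k$ run through a subsequence that attains the upper limit. We have $L_{k+K}=O(L_k)$.

\emph{Step 1: passing to subspaces.} Let $\cC_k$ be one of the ellipsoids $\cG_{k+j}$ or $\cE_{k+j}$, with $0\le j\le K$. Assign to a semi-axis of length $\sigma$ the \emph{exponent} $\ln(1/\sigma)/L_k$. The lengths are bounded above, so Lemma~\ref{lem:volume} shows that the exponents are bounded. Pass to a further subsequence along which all exponents and all orthonormal frames of axes converge. The limiting exponents are nonnegative.

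Let $\cC(s)$ be the span of the limiting axes whose exponent is at most $s$. Then
\begin{align}
 v\in\cC(s)\quad\Longleftrightarrow\quad\text{there are }v_k\to v\text{ with }v_k\in e^{(s+o(1))L_k}\cC_k. \label{eq:filt}
\end{align}
For the forward direction, give $v_k$ the same coordinates in the axes of $\cC_k$ as $v$ has in the limiting axes. For the converse, consider an axis with limiting exponent $a>s$. The component of $v_k$ along it is at most $e^{(s-a+o(1))L_k}$, which tends to $0$.

Write $V_j(s)$ and $S_j(s)$ for the spaces obtained from $\cG_{k+j}$ and $\cE_{k+j}$. They increase with $s$, and have the following properties.
\begin{enumerate}
 \item[(i)] $V_0(s)$ and $S_0(s)$ have codimension at most $1/s$. Indeed, by Lemma~\ref{lem:volume}, the limiting exponents of each of $\cG_k$ and $\cE_k$ sum to at most $1$.
 \item[(ii)] $V_{j+1}(s)\subseteq V_j(s)$ with codimension at most $1$, and likewise for $S_j(s)$. The inclusion follows from (\ref{eq:filt}), and the codimension bound from (E1).
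 \item[(iii)] $EH^{-1}V_j(s)\subseteq V_j(s+h)$ for every $E\in S_j(h)$. This follows from (\ref{eq:filt}) and Proposition~\ref{prop:generic}(b).
\end{enumerate}

\emph{Step 2: the stale Hessians expand.} Put $h=1/\ell$ and $S=S_K(h)$. By (i) and (ii),
\[
 \dim S\ge N-\ell-K>pq+bn(\lceil\log_2n\rceil+2),
\]
and $S\subseteq S_j(h)$ for all $j\le K$. Lemma~\ref{lem:expand} gives a space $\cA'\subseteq SH^{-1}$ with a $b$-expanding quotient $U/U'$, of dimension $d$. For a subspace $V\subseteq\R^n$, let $\ol V$ be the image of $V\cap U$ in $U/U'$. This operation preserves inclusions and does not increase their codimension.

By (i), $\dim\ol{V_0(1/b)}\ge d-b\ge\lfloor d/2\rfloor$. Suppose that $\dim\ol{V_j(s)}\ge\lfloor d/2\rfloor$. By (iii) and the invariance of $U$,
\[
 \ol{V_j(s)}+\cA'\,\ol{V_j(s)}\subseteq\ol{V_j(s+h)}.
\]
So the right side has dimension at least $\lfloor d/2\rfloor+b$. By (ii), $\dim\ol{V_{j'}(s+h)}\ge\lfloor d/2\rfloor$ for $j'=\min\{j+b,K\}$. After $\lceil K/b\rceil$ repetitions, we find that
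\[
 V_K(s^*)\neq0,\qquad\text{where } s^*=1/b+\lceil K/b\rceil h .
\]

\emph{Step 3: conclusion.} It follows that $\sigma_{k+j}\ge\sigma_{k+K}\ge e^{-(s^*+o(1))L_k}$ for all $j\le K$. Proposition~\ref{prop:generic}(a) now gives $L_{k+K}-L_k\le(4Ks^*+o(1))L_k$.
\end{proof}

These results combine into our main theorem.

\begin{theorem}
\label{thm:main}
There are absolute constants $C_0$ and $n_0$ such that the following holds under (A0) whenever $n\ge n_0$. For every adaptive randomized method, and for almost every $\xi$ with $\|\xi\|_*\le\eta$, the order of the method on $f_0+\xi\circ\phi$ is almost surely at most
\[
 \exp\Big(\frac{\ln n+3\ln\ln n+C_0}{D}\Big).
\]
This holds even if a linear combination of four values counts as one evaluation. Consequently,
\[
 \ln n-\ln\ln n-C_0\ \le\ D\ln\rho^*\ \le\ \ln n+3\ln\ln n+C_0 .
\]
\end{theorem}

\begin{proof}
Fix the seed, and take $b=\lceil n/\ln^2n\rceil$ and $\ell=\lceil n^2/\ln n\rceil$ in Proposition~\ref{prop:window}. Since $n^2/4\le D\le n^2$, we have
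\[
 K=D\big(1-O(1/\ln n)\big),\qquad \Theta=O(n\ln^3n).
\]
The proposition gives $\limsup_kL_k^{1/k}\le\Theta^{1/K}$ almost surely on $\Omega$.

The map $\phi$ is bounded, and Lipschitz near $x^*$. So the Riemannian distance from any point to $x^*$ is at least a constant times the distance between their images. By Proposition~\ref{prop:generic}(a), the order is therefore at most $\Theta^{1/K}$, which is the stated bound. Fubini's theorem extends the conclusion to random seeds.

Every ball around $0$ in $\cH_*$ has positive probability. So every neighborhood of $f_0$ contains analytic functions to which the bound applies. This gives the upper bound on $\rho^*$.

For the lower bound, start Algorithm~\ref{alg:newton} at $o$, with $X$ and $Y$ the positive and negative eigenspaces of $\nabla^2f_0(o)$. The constants of Section~\ref{sec:alg} are uniform over a small neighborhood of $f_0$. So one initial $\delta$ satisfies Theorem~\ref{thm:alg} for all $f$ in some neighborhood.
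\end{proof}

\subsection{Example: the $n$-sphere}

On the unit sphere in $\R^{n+1}$, let $f_0(x)=\sum_{j=0}^na_jx_j^2$ with $a_0<\dots<a_n$. Each coordinate vector $e_i$ is a critical point. Differentiating along the geodesic $e_i\cos t+v\sin t$ gives
\[
 \Hess f_0(e_i)(v,v)=2\sum_{j\ne i}(a_j-a_i)v_j^2 .
\]
The signature is $(n-i,i)$. Small analytic perturbations of $f_0$ define nonlinear eigenvector problems. By Theorem~\ref{thm:main}, the best order for locating the eigenvector near $e_i$ is
\[
 1+\frac{(2+o(1))\ln n}{i^2+(n-i)^2}.
\]
At high accuracy and in high dimension, an eigenvector in the middle of the spectrum takes half as many evaluations as the lowest one.

\section{The Quadratic Case}

For a quadratic on $\R^n$, finding the critical point is the same as computing one Newton step. Here the arguments above have a finite form, with no small step sizes and no limit in $k$.

\begin{theorem}
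\label{thm:quad}
Consider quadratic polynomials on $\R^n$ whose Hessian has signature $(p,q)$.
\begin{enumerate}
 \item[(a)] Given a splitting that satisfies (\ref{eq:split}) for some $\mu>0$, the critical point can be computed exactly from $D+O(n^{3/2})$ values.
 \item[(b)] Let $k<D+n+1$. For every adaptive randomized method and Lebesgue almost every such quadratic, the probability that $\wh x_k=x^*$ after $k$ function values is zero.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), run Algorithm~\ref{alg:factor} and one sweep, and apply Lemmas~\ref{lem:factor} and~\ref{lem:sweep}.

For (b), fix the seed and give $f$ independent standard Gaussian coefficients. Let $\Lambda_j$ be the space of polynomials of degree at most two that vanish at the first $j$ points. Put $G_j=\{\nabla g(x^*):g\in\Lambda_j\}$, so that $G_0=\R^n$.

Condition on the first $j$ answers. Then $\Lambda_j$, $\Lambda_{j+1}$ and $\wh x_j$ are fixed, and $f$ has a density on the affine space $\mathbb A_j=f+\Lambda_j$. The critical point is a rational function on $\mathbb A_j$, with derivative (\ref{eq:ift}). A nonzero rational function vanishes with probability zero. Hence the following two statements hold almost surely.

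First, if $\wh x_k=x^*$, then the critical point is constant on $\mathbb A_k$. In that case $G_k=0$.

Second, for $\tilde f\in\mathbb A_j$, consider the linear map $g\mapsto\nabla g(x^*(\tilde f))$ on $\Lambda_{j+1}$. Its rank is maximal at $\tilde f=f$. So each directional derivative of this family of maps at $f$ sends the kernel into the image, since otherwise the rank would be larger nearby. This means that
\[
 \nabla^2g\,H^{-1}G_j\subseteq G_{j+1}\qquad\text{whenever }g\in\Lambda_{j+1}\text{ and }\nabla g(x^*)=0 .
\]

Suppose that $\wh x_k=x^*$ and that $H$ has signature $(p,q)$. Since $G_k=0$, we have $k\ge1$, and the last inclusion applies to every $g\in\Lambda_k$ and every $j<k$. So $\nabla^2g\,H^{-1}$ is nilpotent. Also, $g\mapsto\nabla^2g$ is injective on $\Lambda_k$, because such a $g$ has zero gradient at $x^*$ and vanishes at the first query point. Lemma~\ref{lem:nil} gives
\[
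 \binom{n+2}{2}-k\le\dim\Lambda_k\le pq,
\]
that is, $k\ge D+n+1$. Fubini's theorem completes the proof.
\end{proof}

\section{Existing Methods}

\subsection{Methods Based on Hessian Estimators}

Newton's method with entry-wise differences doubles the number of correct digits every $N+O(n)$ evaluations. If each Hessian is reused $m$ times, the digits are multiplied by $m+1$ every $N+O(nm)$ evaluations. Table~\ref{tab} compares the resulting orders with ours.

\begin{table}[ht]
\centering
\caption{Leading term of $\rho-1$, where $\rho$ is the order per evaluation.\label{tab}}
\begin{tabular}{l|c|c}
 Method & Minimum ($q=0$) & Saddle point ($p=q$)\\ \hline\hline
 Entry-wise Newton & $2\ln2/n^2$ & $2\ln2/n^2$\\
 Entry-wise Newton with reuse & $2\ln n/n^2$ & $2\ln n/n^2$\\
 Algorithm~\ref{alg:newton} & $2\ln n/n^2$ & $4\ln n/n^2$\\ \hline
 Limit for all methods (Theorem~\ref{thm:main}) & $2\ln n/n^2$ & $4\ln n/n^2$
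\end{tabular}
\end{table}

One sample of the stabilized estimator of \citet{wang2023} depends on $f$ through a single combination of four values. One sample of the Stein-type estimator of \citet{balasubramanian2022} uses a combination of three. The last row of the table therefore applies to any method built from these samples, even when each sample is charged as one evaluation. The directions and step sizes may be chosen adaptively, and the samples may be processed in any way.

\subsection{The Methods of Brown and Brent}

Consider a system $F(x)=0$ of $n$ equations in $n$ unknowns, where one evaluation returns one component of $F$ at one point. Near a zero with nonsingular Jacobian, the method of \citet{brent1973} has order $m+1$ per cycle of $n^2/2+O(nm)$ evaluations. With $m=\lceil n/\ln n\rceil$, its order per evaluation is $1+(2+o(1))\ln n/n^2$. Our argument shows that this cannot be improved.

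\begin{corollary}
Let $F_0:\R^n\to\R^n$ be analytic, and let it have a zero with nonsingular Jacobian. For every adaptive randomized method, every neighborhood of $F_0$ contains an analytic $F$ on which the order per component evaluation is almost surely at most $1+(2+o(1))\ln n/n^2$.
\end{corollary}

\begin{proof}
Perturb the components of $F_0$ by independent copies of $\xi\circ\phi$. In Section~\ref{sec:lower}, replace $\cH$ by $\cH^n$, $\nabla g$ by $g$, $\nabla^2g$ by the Jacobian $g'$, and $H$ by $F'(x^*)$.

The proof of Lemma~\ref{lem:volume} applies with $r\in\{0,1\}$. Each condition $g(y)=0$ becomes $g_l(y)=0$ for the queried component $l$, and this is still preserved under multiplication by polynomials.

In the remaining steps, symmetry is used only in the value of $N$ and in Lemma~\ref{lem:nil}. Now $N=n^2$. A space of nilpotent real matrices contains no nonzero symmetric matrix, so its dimension is at most $\binom n2$. Thus $pq$ is replaced by $\binom n2$, and the bound of Theorem~\ref{thm:main} holds with $D=n^2-\binom n2=\binom{n+1}{2}$.
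\end{proof}

\section{Conclusion}

We determined, to leading order in the dimension, the best convergence order of zeroth order methods at a nondegenerate critical point. An optimal method measures about $(p^2+q^2)/2$ Hessian entries each time it multiplies the number of correct digits by $n^{1+o(1)}$. Random Hessian estimators cannot lower this cost, whereas negative eigenvalues can lower it by up to one half. The results assume exact values and say nothing about attainable rates under noise. The coefficient of $\ln\ln n$ in (\ref{eq:main}), and the exact value of $\rho^*$ for a given $n\ge2$, are not determined here.

\appendix

\section{Proof of Lemma~\ref{lem:curve}}
\label{app}

\begin{proof}
By homogeneity, we may assume that $\Psi$ and its first $r+1$ derivatives have norm at most $1$. Fix $\tau\in(0,1]$, and cut $[0,1]$ into at most $2\tau^{-1/r}$ intervals of length at most $\tau^{1/r}$. On each interval, the Taylor polynomial $P$ of degree $r$ satisfies $\|\Psi-P\|\le\tau$ and $\|\Psi'-P'\|\le\tau$.

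The polynomial $P$ takes values in a space of dimension at most $r+1$. Each coordinate $P_i$ in an orthonormal basis of this space has at most $r$ monotone pieces. Hence $\int_{\{|P_i|\le2\tau\}}|P_i'|\le4r\tau$. Summing over coordinates and intervals gives
\[
 \int_{\{\|\Psi\|\le\tau\}}\|\Psi'\|\,d\theta\le2\tau^{-1/r}\big(4r(r+1)\tau+\tau\big)=C_r\tau^{1-1/r}.
\]
Since $r\ge2$, letting $\tau\to0$ shows that $\Psi'=0$ almost everywhere on the zero set of $\Psi$. The set where $2^{-j-1}<\|\Psi\|\le2^{-j}$ contributes at most $2C_r2^{-j(\gamma-1/r)}$ to the integral in the lemma. These terms are summable over $j\ge0$, because $\gamma>1/r$.
\end{proof}

\end{document}
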